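Claude

*Autonomous unpublished manuscript*

Mathematics

# Exact Minimax Accuracy of Density Estimates Constructed by Conditionally Independent Observations

**ABSTRACT.** Observations in $R^d$ are conditionally independent given an unobserved controlling sequence with finitely many states, and their conditional densities are uniformly bounded. Any density estimate designed for independent samples is converted into an estimate of the frequency-weighted mixture of these densities. The conversion costs an arbitrarily small fraction of the sample, a factor arbitrarily close to one in the maximal risk, and a term $O(1/n)$. We then consider stationary two-state controlling sequences whose frequencies over $m$ steps have variance at most $v(m)$, where $v(m)$ decreases to zero and $mv(m)$ does not decrease. For Sobolev balls of smoothness $s>d/2$, the minimax mean integrated squared error is found up to a factor $1+o(1)$ for every such $v$. For bounded convex nonparametric classes with uniformly small Fourier tails, it is found whenever either the smoothing error or the dependence error dominates. If $v(m)=c_0m^{-\alpha}$, $0<\alpha<1$, and the dependence error dominates, no estimate symmetric in the observations is asymptotically minimax.

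**Key words:** conditionally independent sequence, kernel estimate, minimax risk, Pinsker constant, Nash inequality, long memory

Kvatadze and Pharjiani [1] bounded from above the mean integrated squared error of a kernel estimate built from observations controlled by a two-state sequence. Here we keep only their restriction on the variance of the state frequencies, allow it a general form, and determine the best accuracy that any estimate can reach.

Let $\{\xi_j,X_j\}_{j\ge1}$ be a random sequence with $\xi_j\in\{b_1,\dots,b_r\}$ and $X_j\in R^d$. Only $X_1,\dots,X_n$ are observed.

**Definition 1** (see [2]). The sequence $\{X_j\}$ is *conditionally independent*, with controlling sequence $\{\xi_j\}$ and conditional densities $f_1,\dots,f_r$, if, given the trajectory of $\{\xi_j\}$, the $X_j$ are independent and $X_j$ has density $f_i$ when $\xi_j=b_i$.

Let $\nu_n(i)$ count the $j\le n$ with $\xi_j=b_i$, and put $\bar f_n=\sum_i\nu_n(i)f_i/n$. If $\{\xi_j\}$ is stationary and $p_i=P(\xi_1=b_i)$, the density to be estimated is $f=\sum_ip_if_i$.

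**Definition 2.** An *envelope* is a positive nonincreasing sequence $v(m)\to0$ for which $mv(m)$ is nondecreasing. A stationary two-state controlling sequence *has envelope* $v$ if
$$\operatorname{Var}\big(\nu_m(1)/m\big)\le v(m)\quad\text{for all }m\ge1.\tag{1}$$

Theorems 1 and 2 of [1] use the envelopes $c_0m^{-1/2}$ and $c_0m^{-1}$. They also require the $\xi_j$ to be independent or to form a Markov chain, respectively. Condition (1) requires neither, and it involves no mixing coefficients.

## Earlier results on density estimates and some auxiliary facts

The bound of [1] was extended to $r$ states with independent $\xi_j$ in [3]. For linear processes, Hall and Hart [4] and Mielniczuk [5] split the risk of a kernel estimate into the risk under independence and a long-memory term. Upper bounds for wide classes of dependent sequences, including hidden Markov models, are given in [6, 7]; they do not identify minimax constants. Exact constants for discretely observed diffusions were found in [8], and oracle inequalities with leading constant one under mixing in [9]. Han and Niles-Weed [10] proved contiguity of permuted heterogeneous samples to independent ones, which by itself does not preserve the constant in a risk. We know of no earlier transfer of the exact risk for arbitrary convex classes, and no earlier exact minimax risk under (1) with long memory.

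We write $\|\cdot\|$ for the norm of $L_2(R^d)$ and $g^*(t)=\int e^{it\cdot x}g(x)dx$. Let $\omega$ be the volume of the unit ball divided by $(2\pi)^d$. The projection onto the frequencies $|t|\le K$ is $\Pi_Kg=k_K*g$, where $\|k_K\|^2=\omega K^d$. For independent $Y_j$ with density $g$ put
$$\mathcal R_n(S,g)=E\|S(Y_1,\dots,Y_n)-g\|^2,\qquad \rho_n(\mathcal G)=\inf_S\sup_{g\in\mathcal G}\mathcal R_n(S,g).$$
Randomized estimates may be allowed, since averaging over the randomization does not increase the risk.

A set $\mathcal F$ of densities is called *regular* if it is convex, its members are bounded by a constant $M$, and
$$\tau(K)=\sup_{g\in\mathcal F}\|g-\Pi_Kg\|^2\to0\quad(K\to\infty),\qquad n\rho_n(\mathcal F)\to\infty .$$
We write $\rho_n=\rho_n(\mathcal F)$ and denote by $D$ the $L_2$-diameter of $\mathcal F$. Our object is
$$R_n=\inf_T\sup E\|T(X_1,\dots,X_n)-f\|^2,$$
where the supremum is over $f_1,f_2\in\mathcal F$ and all controlling sequences with a fixed envelope $v$. Clearly $R_n\ge\rho_n$.

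For $s>d/2$ let $|g|_s^2=(2\pi)^{-d}\int|t|^{2s}|g^*(t)|^2dt$, and let $W_s(L)$ be the set of densities with $|g|_s^2\le L$. Put
$$\gamma=\frac d{2s+d},\qquad P_s=\gamma^{-\gamma}\Big(\frac{\omega s}{s+d}\Big)^{1-\gamma},\qquad \Lambda_s=\sup_g\frac{\|g\|^2}{|g|_s^{2\gamma}},$$
the supremum being over densities with $|g|_s<\infty$. The number $P_s$ is Pinsker's constant, which governs the minimax risk for independent observations [11–14]. If $a=a(n,y)$ solves the first equation below, then $a^d\asymp n^\gamma$, and integration gives the second:
$$\frac1{(2\pi)^{d}}\int|t|^s(a^s-|t|^s)_+dt=ny,\qquad \frac1{(2\pi)^dn}\int\big(1-|t/a|^s\big)_+dt=P_sy^\gamma n^{\gamma-1}.\tag{2}$$
The number $\Lambda_s$ is the best constant in Nash's inequality for densities. It is finite because $\|g\|^2\le\omega K^d+K^{-2s}|g|_s^2$ for all $K$. For $s=d=1$ it equals $(27/(16\pi^2))^{1/3}$ (see [15]).

We use two published inequalities.

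*Van Trees' inequality* (see [16]). Let the coordinates $\theta_i$ have independent, smooth, compactly supported prior densities with Fisher informations $J_i$. Suppose that the information matrix of a smooth model is at most $I$ times the identity. Then every statistic $T$ satisfies $E(T-\sum a_i\theta_i)^2\ge\sum a_i^2/(I+J_i)$.

*Ehm's inequality* [17]. A sum of $n$ independent Bernoulli variables with parameters $q_j$, whose average is $\bar q$, is within total variation distance $\sum(q_j-\bar q)^2/((n+1)\bar q(1-\bar q))$ of the binomial law with parameters $n,\bar q$.

By *weights* we mean real numbers $w_1,\dots,w_n$ with sum one. Throughout, $0<\delta\le1/8$.

**Lemma 1.** *For a stationary two-state controlling sequence, any $k\in L_2$ and any weights,*
$$E\Big\|\sum_jw_jk(\cdot-X_j)-k*f\Big\|^2=\Big(\|k\|^2-\sum_ip_i\|k*f_i\|^2\Big)\sum_jw_j^2+\operatorname{Var}\Big(\sum_jw_jI_{(\xi_j=b_1)}\Big)\|k*(f_1-f_2)\|^2.\tag{3}$$

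**Proof.** The two terms are the mean of the conditional variance and the variance of the conditional mean, given the trajectory. ∎

**Lemma 2.** *If $\mathcal G$ is a convex set of densities bounded by $M$ and $m=\lfloor(1-3\delta)n\rfloor$, then $\rho_m(\mathcal G)\le((1-4\delta)^{-2}+o(1))\rho_n(\mathcal G)$.*

**Proof.** Fix $g_0\in\mathcal G$. Toss $n$ coins with probability of heads $1-4\delta$. Place observations from $g$ at the heads and simulated observations from $g_0$ at the tails. This gives a sample from $(1-4\delta)g+4\delta g_0\in\mathcal G$. Apply an estimate $S$ to it and output $(S-4\delta g_0)/(1-4\delta)$.

To use only $m$ observations, condition the coins on showing at most $m$ heads. This event has probability $1-o(1)$, so the risk grows by a factor of at most $1+o(1)$. ∎

The effect of dependence will be expressed through a scalar problem. Let $\mathcal C$ be the set of covariance functions $c$ of real stationary sequences whose averages over $m$ steps have variance at most $v(m)$ for all $m$. Define
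$$Q(w,c)=\sum_{i,j}w_iw_jc(i-j),\qquad B_n=\inf_{w_1+\dots+w_n=1}\ \max_{c\in\mathcal C}Q(w,c).$$
The number $B_n$ depends only on $n$ and $v$.

**Lemma 3.** (a) *We have $v(n)/2\le B_n\le v(n)$, and some $c\in\mathcal C$ satisfies $Q(w,c)\ge B_n$ for all weights.*

(b) *If $2\le n\le N$, then $B_N\le B_n\le NB_N/(n-1)$.*

(c) *For large $n$ there are weights with $\max_cQ(w,c)\le(1+3\delta)B_n$ and $\sum w_j^2\le2/(\delta n)$.*

**Proof.** (a) The set $\mathcal C$ is convex and compact under pointwise convergence, and $Q$ is convex in $w$ and linear in $c$. Sion's minimax theorem gives the required $c$. Equal weights give $B_n\le v(n)$.

Let $c_\ell$ be the covariance of the moving average, over $\ell$ steps, of white noise with variance $\ell v(\ell)$. Its average over $m$ steps has variance at most $\ell v(\ell)/\max(m,\ell)\le v(m)$, so $c_\ell\in\mathcal C$. Under $c_n$, a weighted sum of $n$ terms combines $2n-1$ noise variables with coefficients summing to one. Hence $Q(w,c_n)\ge nv(n)/(2n-1)$.

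(b) The first inequality follows by appending zero weights. For the second, let $Z$ be centred with covariance in $\mathcal C$, let $U$ be independent of $Z$ and uniform on $(0,1)$, and put $\lambda=(n-1)/N$. The sequence
$$Y_j=\lambda^{-1}\int_{(j-1)\lambda}^{j\lambda}Z_{\lceil t+U\rceil}dt$$
is stationary in the wide sense, and
$$\lambda\sum_{j\le m}Y_j=\int_0^1\sum_{i:\ U<i-u\le U+m\lambda}Z_i\,du .$$
The inner sum has $m(u)\le m$ consecutive terms, and $\int_0^1m(u)du=m\lambda$. Given $U$, its second moment is at most $m(u)\,mv(m)$. By Jensen's inequality, the covariance of $Y$ lies in $\lambda^{-1}\mathcal C$.

For weights $w_1,\dots,w_N$, the variable $E(\sum w_jY_j\mid Z)$ is a weighted sum of $Z_1,\dots,Z_n$, with weights that do not depend on the law of $Z$. Its variance is at most $\lambda^{-1}\max_cQ(w,c)$. This proves (b).

(c) Put $\ell=\lceil\delta n\rceil$ and take $n-\ell+1$ weights $w'$ with $\max_cQ(w',c)\le(1+\delta)B_{n-\ell+1}$. Let $w$ be the average of their $\ell$ successive shifts. Convexity and (b) give the first bound. The second follows from $\ell v(\ell)\sum w_j^2=Q(w',c_\ell)\le2v(\ell)$. ∎

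Although $B_n$ is defined through linear estimates, it also limits nonlinear estimates based on two-valued sequences.

**Lemma 4.** *Let $0<\varepsilon<1$. For all large $n$ there is a family of controlling sequences with envelope $v$, indexed by $p=p_1$ in a subinterval of $[1-\varepsilon,1]$, with the following property. If $p$ is uniform on that interval, every randomized estimate $\hat p(\xi_1,\dots,\xi_n)$ satisfies $E(\hat p-p)^2\ge(1-\varepsilon)B_n$.*

*If $v(m)=c_0m^{-\alpha}$, $0<\alpha<1$, there is also such a family for which every randomized function $\hat p$ of $\nu_n(1)$ alone satisfies $E(\hat p-p)^2\ge(1-\varepsilon)v(n)$.*

**Proof.** Put $\eta=\frac12\min(\varepsilon,\delta v(1))$, $\ell=\lceil\delta n\rceil$ and $n'=n+2\ell$. Let $c$ be given by Lemma 3(a) for $n'$, and let $Z$ be a centred Gaussian sequence with covariance $(1-\delta)c$. The sequence
$$Z'_j=\ell^{-2}\sum_{i,i'=0}^{\ell-1}Z_{j+i+i'}$$
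is an average of shifts of $Z$, so its covariance lies in $(1-\delta)\mathcal C$. Also $E|Z_1'|\le\sqrt{v(\ell)}$ and $E|Z'_{j+1}-Z'_j|\le2\sqrt{v(\ell)}/\ell$. With $N=\lceil nv(\ell)^{-1/4}\rceil$ we therefore have $n/N\to0$ and $E\max_{j\le N}|Z_j'|\to0$.

Replace the block $(Z'_1,\dots,Z'_N)$ by zero if $\max_{j\le N}|Z'_j|>\eta/2$. By symmetry it remains centred, and the second moments of its linear forms do not increase. Concatenate independent copies of this block and choose the origin uniformly within a block. This gives a stationary sequence $\{U_j\}$.

For $|p-(1-\eta)|\le\eta/2$, let the $\xi_j$ be independent given $\{U_j\}$, with $\xi_j=b_1$ having probability $p+U_j\in[1-2\eta,1]$. Given the origin, a window of length $m$ splits into independent centred pieces of lengths $m_i$, and $\sum m_i^2v(m_i)\le m^2v(m)$. Hence
$$\operatorname{Var}\nu_m(1)\le(1-\delta)m^2v(m)+2\eta m\le m^2v(m),$$
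so (1) holds.

Now consider the Gaussian observations $p+Z_j$, $j\le n'$. Their best linear unbiased estimate of $p$ is independent of all contrasts and is therefore sufficient. Its variance $\sigma^2$ lies between $(1-\delta)B_{n'}$ and $v(n')$. Fix $A>0$ and let $p$ be uniform on $|p-(1-\eta)|\le A\sigma$. The Bayes risk is $b(A)\sigma^2$, where $b(A)$ is the Bayes risk for a unit-variance normal mean uniform on $[-A,A]$. As is well known, $b(A)\to1$ as $A\to\infty$.

From the Gaussian observations we can compute $p+Z'_j$ for $j\le n$, truncate these numbers to $[0,1]$, and toss coins with these probabilities. The resulting law is within total variation distance
$$n/N+P\big(\max_{j\le N}|Z'_j|>\eta/2\big)=o(1)$$
of the law of $\xi_1,\dots,\xi_n$. We may assume that $\hat p$ lies in the prior interval, so its loss is at most $4A^2\sigma^2$. Thus $E(\hat p-p)^2\ge(b(A)-o(1))\sigma^2$. Since $B_{n'}\ge(n-1)B_n/n'$, the first assertion follows for small $\delta$ and large $A$.

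For the second assertion, take for $c$ the covariance of fractional Gaussian noise, whose averages have variance exactly $v(m)$. Now let $\sigma^2$ be the variance of $\bar Z'=n^{-1}\sum_{j\le n}Z_j'$. A shift by at most $2\ell$ changes the average of $n$ terms of $Z$ by at most $2\sqrt{2\ell v(n)/n}$ in $L_2$. Hence $(1-O(\sqrt\delta))v(n)\le\sigma^2\le v(n)$.

By Ehm's inequality, the law of $\nu_n(1)$ is within $o(1)$ of a mixed binomial law with parameters $n$ and $p+\bar Z'$ (truncated to $[0,1]$). That law is a randomization of a single $N(p,\sigma^2)$ observation, and the same Bayes argument applies. ∎

## Main Results

The first theorem reduces conditionally independent observations to independent ones. It assumes nothing about the law of the controlling sequence.

**Theorem 1.** *Let $n\ge2$, $M>0$, $m=\lfloor(1-3\delta)n\rfloor$, and let $\mathcal S$ be a finite family of estimates based on $m$ observations. There is a symmetric estimate $T(X_1,\dots,X_n)$, depending only on $\delta$, $M$ and $\mathcal S$, such that for every $r$, all densities $f_1,\dots,f_r\le M$ and every trajectory,*
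$$E\big(\|T-\bar f_n\|^2\mid\xi_1,\dots,\xi_n\big)\le(1+6\delta)\min_{S\in\mathcal S}\ \sup_{g\in\operatorname{conv}(f_1,\dots,f_r)}\mathcal R_m(S,g)+C_\delta M\,\frac{r\log 2r+\log|\mathcal S|}{n}.\tag{4}$$
*Here $C_\delta$ depends only on $\delta$.*

**Proof.** Someone who knew the trajectory could select an almost independent, identically distributed subsample. We show that this selection rule has bounded relative entropy with respect to blind selection, and then compete with it by exponential weights. The weighting argument is of Catoni's type [18]. Aggregation averaged over sample splits appears in [19], and entropy comparisons of sampling with and without replacement go back to [20].

Symmetrize each $S\in\mathcal S$ and project it onto the closed convex set $\{0\le g\le M,\ \int g\le1\}$, whose squared diameter is at most $2M$. The risks in (4) do not increase.

Let $V$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $\ell=\lceil\delta n\rceil$, and let $W$ be its complement. Let $\mu$ be the uniform law on the pairs $z=(S,J)$ with $S\in\mathcal S$, $J\subset W$, $|J|=m$. Put
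$$g_z=S(X_J),\qquad\Gamma(g)=\|g\|^2-\frac2\ell\sum_{j\in V}g(X_j),\qquad\beta=\frac{\delta\ell}{4M},\qquad\hat\pi(z)\propto e^{-\beta\Gamma(g_z)}.$$
Let $T_V=\sum_z\hat\pi(z)g_z$, and let $T$ be its average over $V$. It suffices to bound the risk of $T_V$ with $V$ random. The trajectory is fixed from now on.

*Step 1: exponential weights.* Condition on $V$ and $X_W$. Let $\varphi$ be the average density of the $X_j$, $j\in V$, and put $\Delta_z=\|g_z-\varphi\|^2$. Then $\Gamma(g_z)-\Gamma(\varphi)=\Delta_z-Y_z$, where $Y_z$ is the sum $\frac2\ell\sum_{j\in V}(g_z-\varphi)(X_j)$ minus its expectation. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\log Ee^{\beta Y_z}\le4\beta^2M\Delta_z/\ell=\delta\beta\Delta_z.$$
For any law $\pi$ on the pairs $z$, the variational formula for the relative entropy $\mathrm{KL}$ gives
$$\beta\hat\pi(\Delta-Y)+\mathrm{KL}(\hat\pi|\mu)\le\beta\pi(\Delta-Y)+\mathrm{KL}(\pi|\mu),$$
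$$\beta\hat\pi(Y-\delta\Delta)\le\mathrm{KL}(\hat\pi|\mu)+\log\mu\big(e^{\beta(Y-\delta\Delta)}\big).$$
Add these inequalities and take expectations. If $\pi$ does not depend on $X_V$, Jensen's inequality yields
$$(1-\delta)E\|T_V-\varphi\|^2\le\sum_z\pi(z)\|g_z-\varphi\|^2+\mathrm{KL}(\pi|\mu)/\beta.\tag{5}$$

*Step 2: choice of $\pi$.* Put $n_0=2\delta^{-2}\log(r/\delta)$. If $rn_0+1>\delta n$, then (4) holds because the loss is at most $2M$. Otherwise, remove from $W$ the indices of the states that occur there fewer than $n_0$ times. The remaining set $W'$ has $N\ge(1-2\delta)n$ elements, so $x=m/N\le1-\delta$. Let $n_i$ be the counts of the remaining states, and put $g=\sum n_if_i/N$.

Draw $(m_i)$ from the multinomial law with $m$ trials and probabilities $n_i/N$, conditioned on the event $\mathcal A=\{m_i\le n_i\text{ for all }i\}$. By Chernoff's bound, $P(\mathcal A^c)\le\sum e^{-\delta^2n_i/2}\le\delta$. Form $J$ by choosing uniformly $m_i$ indices of each state $b_i$ in $W'$, and call its law $\pi_0$.

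Given $(m_i)$, the unordered sample $X_J$ has the law of an unordered independent sample from the mixture $g$, conditioned on its component counts. Therefore
$$E\sum_J\pi_0(J)\|S(X_J)-g\|^2\le\mathcal R_m(S,g)/(1-\delta).\tag{6}$$

*Step 3: the entropy of $\pi_0$.* Let $\mu'$ be uniform on the $m$-subsets of $W'$. Dividing the multinomial probability by the hypergeometric one gives
$$\log\frac{P(\mathcal A)\pi_0(J)}{\mu'(J)}=\sum_{j=0}^{m-1}\log\Big(1-\frac jN\Big)-\sum_i\sum_{j=0}^{m_i-1}\log\Big(1-\frac j{n_i}\Big).$$
Put $\Phi(y)=-\int_0^y\log(1-u)du$. Comparing sums with integrals bounds the right side by
$$\sum_in_i\Phi(m_i/n_i)-N\Phi(x)+\log(1/\delta).$$
For $0\le y\le1$ we have $\Phi(y)\le\Phi(x)+\Phi'(x)(y-x)+(y-x)^2/(1-x)$. The linear terms cancel on summation, which leaves the bound
$$\delta^{-1}\sum_i(m_i-xn_i)^2/n_i+\log(1/\delta).$$
Before conditioning on $\mathcal A$, each summand has mean at most one. Hence $\mathrm{KL}(\pi_0|\mu')\le2r/\delta+\log(2/\delta)$.

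Moreover, $\binom{|W|}m/\binom Nm\le\delta^{-rn_0}$. If $\pi$ is the law of $(S,J)$ with $S$ fixed and $J\sim\pi_0$, it follows that
$$\mathrm{KL}(\pi|\mu)\le\log|\mathcal S|+C_\delta\, r\log2r.\tag{7}$$

*Step 4: comparison of the three mixtures.* Since $V$ is sampled without replacement, $E\|\varphi-\bar f_n\|^2\le M/\ell$. The average density $\varphi_W$ over $W$ satisfies $\|\varphi_W-\bar f_n\|\le\|\varphi-\bar f_n\|$ and $\|g-\varphi_W\|^2\le4Mrn_0/n$.

Use $\|a+b\|^2\le(1+\delta)\|a\|^2+(1+\delta^{-1})\|b\|^2$ to replace $\varphi$ by $\bar f_n$ on the left of (5) and by $g$ on the right. Then (6), (7) and $(1+\delta)^2/(1-\delta)^2\le1+6\delta$ give (4). ∎

**Corollary.** *Let $\mathcal F$ be regular and $r$ fixed. There are estimates $T_n$ with the following property. Whenever $E(\nu_n(i)/n-p_i)^2=o(\rho_n)$ for all $i$ and some probability vector $(p_i)$,*
$$\sup_{f_1,\dots,f_r\in\mathcal F}E\Big\|T_n-\sum_ip_if_i\Big\|^2=(1+o(1))\rho_n .$$
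*No estimate has maximal risk below $\rho_n$. The hypothesis holds for every irreducible Markov chain on $r$ states, with any initial distribution and with $(p_i)$ its stationary distribution.*

**Proof.** Apply Theorem 1 to a nearly minimax $S$, use Lemma 2, and let $\delta\to0$ slowly. Then use $\|\bar f_n-\sum p_if_i\|\le\sqrt M\sum|\nu_n(i)/n-p_i|$. The lower bound comes from $f_1=\dots=f_r$. For an irreducible finite chain, the mean squared errors of the frequencies are $O(1/n)$. ∎

Thus, for the chain-dependent observations of [1], the optimal constant for independent samples is attained even in classes where its value is unknown. We now turn to two states and an arbitrary envelope.

**Theorem 2.** *For every regular class $\mathcal F$ and every envelope $v$,*
$$(1-o(1))\max\big\{\rho_n+\tfrac14D^2B_n,\ D^2B_n\big\}\le R_n\le(1+o(1))\big(\rho_n+D^2B_n\big).\tag{8}$$
*In particular, $R_n\sim\rho_n$ if and only if $v(n)=o(\rho_n)$. If $\rho_n=o(v(n))$, then $R_n\sim D^2B_n$.*

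**Proof.** *Upper bound.* Take $T$ from Theorem 1 and $w$ from Lemma 3(c), and define
$$\tilde f_n=\sum_{j=1}^nw_jk_K(\cdot-X_j)+(T-\Pi_KT).\tag{9}$$
On the frequencies $|t|\le K$ apply (3). On the others write $T-f=(T-\bar f_n)+(\nu_n(1)/n-p_1)(f_1-f_2)$. Since $v(n)\le2B_n$, we obtain
$$E\|\tilde f_n-f\|^2\le(1+\delta)E\|T-\bar f_n\|^2+(1+3\delta)\|f_1-f_2\|^2B_n+\frac{16\tau(K)}\delta B_n+\frac{2\omega K^d}{\delta n}.\tag{10}$$
Choose $K$ with $\tau(K)\le\delta^2$, and let $\mathcal S$ consist of one nearly minimax estimate. Theorem 1 and Lemma 2 give the upper bound on letting $n\to\infty$ and then $\delta\to0$.

*Lower bound.* We first prove a more general inequality. Let $\mathcal G\subset\mathcal F$ be nonempty, $g\in\mathcal F$ and $\|e\|=1$. Suppose that $\langle h-g,e\rangle\ge\Delta>0$ for all $h\in\mathcal G$. Then
$$R_n\ge(1-o(1))\big(\rho_n(\mathcal G)+\Delta^2B_n\big)-M/n.\tag{11}$$

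Let an estimate $T$ have maximal risk $R$. Take $f_1=h\in\mathcal G$, $f_2=g$, and the family of Lemma 4 with $p$ random, so that $f=g+p(h-g)$. Writing $\perp$ for the component orthogonal to $e$, we have, for every $h$,
$$R\ge E\langle T-f,e\rangle^2+E\|(T-f)^\perp\|^2.$$
For fixed $h$, the ratio $\langle T-g,e\rangle/\langle h-g,e\rangle$ is a randomized estimate of $p$ based on $\xi_1,\dots,\xi_n$. So the first term is at least $(1-\varepsilon)\Delta^2B_n$.

Given an independent sample $Y_1,\dots,Y_n$ from an unknown $h$, we can simulate this experiment. Draw $p$ and $\{\xi_j\}$, put $X_j=Y_j$ if $\xi_j=b_1$, and draw $X_j$ from $g$ otherwise. The estimate
$$\big(g+(T-g)/p\big)^\perp+e\cdot n^{-1}\sum_je(Y_j)$$
of $h$ has risk at most $(1-\varepsilon)^{-2}E\|(T-f)^\perp\|^2+M/n$. Therefore
$$\rho_n(\mathcal G)\le(1-\varepsilon)^{-2}\big(R-(1-\varepsilon)\Delta^2B_n\big)+M/n,$$
which proves (11). Its last term is negligible, since $R_n\ge\rho_n$ and $n\rho_n\to\infty$.

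Choose $g_1,g_2\in\mathcal F$ with $D'=\|g_1-g_2\|$ close to $D$, and put $e=(g_1-g_2)/D'$. Taking $\mathcal G=\{g_1\}$ and $g=g_2$ in (11) gives the bound $D^2B_n$.

Finally, $\mathcal F$ is the union of the convex sets
$$\mathcal G_1=\{h\in\mathcal F:\langle h-g_2,e\rangle\ge D'/2\},\qquad\mathcal G_2=\{h\in\mathcal F:\langle h-g_1,-e\rangle\ge D'/2\}.$$
Apply Theorem 1 with $r=1$ to two estimates that are nearly minimax on these sets. With Lemma 2, this shows that $\max_i\rho_n(\mathcal G_i)\ge(1-o(1))\rho_n$. Inequality (11) for $\mathcal G_1$ and $\mathcal G_2$ now gives the remaining bound in (8). The last assertions follow from Lemma 3(a). ∎

Sobolev balls correspond to the smoothness assumption of [1]. For them the risk can be found exactly even when the two errors have the same order. It is then smaller than the sum $\rho_n+D^2B_n$.

**Theorem 3.** *Let $\mathcal F=W_s(L)$, $s>d/2$, $L>0$, and $q=1/(1-\gamma)$. For every envelope $v$,*
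$$R_n=(1+o(1))\,L^\gamma\Big\{\Lambda_sB_n+\Big(\frac{P_s^{\,q}}n+(\Lambda_sB_n)^q\Big)^{1/q}\Big\}.\tag{12}$$
*This risk is attained by estimates of the form (9).*

**Proof.** The class is convex, it is bounded because $s>d/2$, and $\tau(K)\le LK^{-2s}$. The condition $n\rho_n\to\infty$ follows from (13) below, so the class is regular. By Hölder's inequality, the main term of (12) is the maximum over $0\le x\le L$ of
$$H_n(x)=P_s(L-x)^\gamma n^{\gamma-1}+\Lambda_s(x^\gamma+L^\gamma)B_n .$$
This maximum has order $n^{\gamma-1}+B_n$.

*Upper bound.* Put $x_i=|\Pi_Kf_i|_s^2$ and $x=\min(x_1,x_2)$. Fix a density $\phi$ with $\phi^*=0$ outside the unit ball, and let $\phi_K=K^d\phi(K\,\cdot)$. The density $f_i*\phi_K$ satisfies $|f_i*\phi_K|_s^2\le x_i$, and $\|f_i\|^2-\|f_i*\phi_K\|^2\to0$ uniformly on $\mathcal F$ as $K\to\infty$. Since $f_1,f_2\ge0$, for large $K$ we get
$$\|f_1-f_2\|^2\le\|f_1\|^2+\|f_2\|^2\le\Lambda_s(x^\gamma+L^\gamma)+\delta .$$
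Also, every $g\in\operatorname{conv}(f_1,f_2)$ satisfies $|g-\Pi_Kg|_s^2\le L-x$.

Let $S_y$ be the kernel estimate from $m$ observations whose kernel has Fourier transform $1$ for $|t|\le K$ and $(1-|t/a|^s)_+$ otherwise, with $a=a(m,y)$. If $|g-\Pi_Kg|_s^2\le y$, then by (2)
$$\mathcal R_m(S_y,g)\le ya^{-2s}+\frac1{(2\pi)^dm}\int(1-|t/a|^s)_+^2dt+\frac{\omega K^d}m=P_sy^\gamma m^{\gamma-1}+\frac{\omega K^d}m.$$
Apply Theorem 1 to the family of $S_y$ with $y=\delta L,2\delta L,\dots,\lceil1/\delta\rceil\delta L$. One of these values lies in $[L-x,L-x+\delta L]$. With $K$ fixed and large, (10) bounds the risk, uniformly in the model, by $(1+O(\delta^\gamma)+o(1))\max H_n$.

*Local lower bound.* Let $u$ be a smooth compactly supported density with $|u|_s^2=x<L$, and put $\mathcal G=\{h\in\mathcal F:\|h-u\|\le\varepsilon\}$ for a fixed $\varepsilon>0$. We claim that
$$\rho_n(\mathcal G)\ge(1-o(1))P_s(L-x)^\gamma n^{\gamma-1}.\tag{13}$$
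This is a local bound of the kind found in [12]. We prove the form needed here by the van Trees method, as in [14].

Fix $0<y<L-x$ and put $a=a(n,y)$. Choose a smooth $\chi$ with compact support in $\{u>0\}$, $\chi^2\le u$ and $\|\chi\|^2\ge1-\delta$. Let the cube $[-A,A]^d$ contain the support of $u$. For $t\in(\pi/A)Z^d$ with $\delta a\le|t|<a$, put
$$e_t(z)=\frac{\cos t\cdot z+\sin t\cdot z}{(2A)^{d/2}},\qquad\psi_t=\chi e_t-u\int\chi e_t,\qquad\sigma_t^2=\frac{(a/|t|)^s-1}n .$$
The $e_t$ are orthonormal on the cube. Since $\chi^*$ decreases rapidly, both $\|\psi_t\|^2$ and $|t|^{-2s}|\psi_t|_s^2$ tend to $\|\chi\|^2(2A)^{-d}$, uniformly in these $t$. For the same reason, $\|\sum\lambda_t\psi_t\|\le C|\lambda|$ and $|\sum\lambda_t\psi_t|_s\le Ca^s|\lambda|$ for every vector $\lambda$.

Let the $\zeta_t$ be independent, with a common symmetric, smooth, compactly supported density of variance one and Fisher information at most $1+\delta$. Set $\theta_t=\sigma_t\zeta_t$ and $h_\theta=u+\sum\theta_t\psi_t$. We have $|\psi_t|\le Cu$ and $\sum|\theta_t|=O(n^{\gamma-1/2})\to0$. Hence $h_\theta$ is a density for large $n$, and $h_\theta/u\to1$ uniformly on $\{u>0\}$. Moreover,
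$$\int\Big(\sum\lambda_t\psi_t\Big)^2\frac1u\le\int\Big(\sum\lambda_te_t\Big)^2\frac{\chi^2}u\le|\lambda|^2,$$
so the information matrix of the sample is eventually at most $(1+\delta)n$ times the identity. Apply van Trees' inequality to $h_\theta(z)$ and integrate over $z$. By Riemann summation and (2), the Bayes risk is at least
$$\frac1{(1+\delta)n}\sum_t\|\psi_t\|^2\big(1-|t/a|^s\big)\ge(1-O(\delta)-o(1))P_sy^\gamma n^{\gamma-1}.$$

Next we check that $P(h_\theta\in\mathcal G)\to1$. By (2), the quadratic form $|\sum\theta_t\psi_t|_s^2$ in the $\zeta_t$ has mean at most $y+o(1)$. Its matrix has $O(a^d)$ rows and operator norm $O(a^{2s}/n)=O(a^{-d})$, so its variance is $O(a^{-d})$. The cross term with $u$ in $|h_\theta|_s^2$ is centred and, since $u$ is smooth, has variance $O(a^d/n)$. As $x+y<L$ and $\|h_\theta-u\|\to0$, the check is complete.

Project any estimate onto the closed convex hull of the $h_\theta$, whose squared diameter is $O(n^{\gamma-1})$. This does not increase its loss at any $h_\theta$, and the event $h_\theta\notin\mathcal G$ then contributes $o(n^{\gamma-1})$ to the Bayes risk. Letting $\delta\to0$ and $y\to L-x$ proves (13).

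*Completion of the lower bound.* The ratio defining $\Lambda_s$ is invariant under translations and dilations of a density. By mollification and truncation, its supremum is approached by smooth compactly supported densities. For $0<x<L$ we can therefore choose such densities $u,g$, with disjoint supports, for which
$$|u|_s^2=x,\qquad|g|_s^2=L,\qquad\|u-g\|^2\ge\Lambda_s(x^\gamma+L^\gamma)-\varepsilon .$$
Apply (11) and (13) with $e=(u-g)/\|u-g\|$ and $\Delta=\|u-g\|-\varepsilon$, and let $\varepsilon\to0$. This gives $R_n\ge(1-o(1))H_n(x)$ for each fixed $x$. The functions $H_n/\max H_n$ are equicontinuous on $[0,L]$, so finite grids of values of $x$ give $R_n\ge(1-o(1))\max H_n$. ∎

The last theorem concerns power envelopes. Let $R_n^{\rm sym}$ be the minimax risk among estimates invariant under permutations of the observations. These include all Rosenblatt–Parzen estimates whose kernel and bandwidth are fixed or are chosen from the unordered sample.

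**Theorem 4.** *Let $v(m)=c_0m^{-\alpha}$, $0<\alpha<1$. Then*
$$\kappa_\alpha=\lim_{n\to\infty}n^\alpha B_n/c_0=\inf_nn^\alpha B_n/c_0$$
*exists, depends only on $\alpha$, and satisfies $1/2\le\kappa_\alpha<1$. If $\mathcal F$ is regular and $\rho_n=o(n^{-\alpha})$, then*
$$R_n\sim\kappa_\alpha c_0D^2n^{-\alpha},\qquad R_n^{\rm sym}\sim c_0D^2n^{-\alpha}.$$

**Proof.** Since $B_n$ is proportional to $c_0$, we may study it with $c_0=1$. If a sequence has covariance in $\mathcal C$, its averages over consecutive blocks of length $j$ have covariance in $j^{-\alpha}\mathcal C$. Hence $B_{jn}\le j^{-\alpha}B_n$. Together with the monotonicity of $B_n$, this shows that the limit exists and equals the infimum. Lemma 3(a) gives $\kappa_\alpha\ge1/2$.

Suppose that $B_n=n^{-\alpha}$. Take $c$ from Lemma 3(a) and put $V(m)=\sum_{i,j\le m}c(i-j)$. Equal weights then minimize $Q(\cdot,c)$, so $V(n)=n^{2-\alpha}$ and $\sum_{j=0}^{n-1}c(j)=V(n)/n$. Since $|c(n)|\le c(0)\le1$,
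$$V(n+1)=V(n)+2V(n)/n-c(0)+2c(n)\ge n^{2-\alpha}+2n^{1-\alpha}-3.$$
For large $n$ this exceeds $(n+1)^{2-\alpha}$, contradicting $c\in\mathcal C$. Thus $\kappa_\alpha<1$.

The formula for $R_n$ follows from Theorem 2. With equal weights, the estimate (9) is symmetric and (10) holds with $v(n)$ in place of $B_n$. This bounds $R_n^{\rm sym}$ from above.

For the lower bound, fix $f_1,f_2\in\mathcal F$ at distance close to $D$. Given the trajectory, the law of a symmetric estimate $T$ depends only on $\nu_n(1)$. Apply the second part of Lemma 4 to $\hat p=\langle T-f_2,f_1-f_2\rangle/\|f_1-f_2\|^2$, and use $\|T-f\|\ge|\hat p-p|\,\|f_1-f_2\|$. ∎

The covariance of fractional Gaussian noise belongs to $\mathcal C$. Hence $\kappa_\alpha$ is at least the limiting efficiency of the sample mean for that noise, which by [21, 22] equals
$$(2-\alpha)\,\Gamma(1+\alpha)\,\Gamma\Big(\frac{3-\alpha}2\Big)\Big/\Gamma\Big(\frac{1+\alpha}2\Big).$$
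In particular, $0.983\le\kappa_{1/2}<1$.

To compare with [1], take $d=1$, $s\ge2$ and $\mathcal F=W_s(L)$. For the envelope $c_0m^{-1/2}$, the bound of [1] contains the term $c_0(\|f_1\|+\|f_2\|)^2n^{-1/2}$, whose supremum over the class is $4\Lambda_sL^\gamma c_0n^{-1/2}$. Theorems 3 and 4 give $2\kappa_{1/2}\Lambda_sL^\gamma c_0n^{-1/2}$ without independence of the $\xi_j$, and no estimate can asymptotically improve this value. For the envelope $c_0m^{-1}$, Theorem 3 gives the exact value $P_sL^\gamma n^{-2s/(2s+1)}$.

Some limits of these results should be noted. The constant $\kappa_\alpha$ is characterized variationally rather than in closed form. For a general regular class with $\rho_n\asymp v(n)$, the two sides of (8) may differ by a factor of up to $7/4$. The minimax estimates use knowledge of $\mathcal F$ and $v$, and no computational efficiency is claimed for the estimate of Theorem 1.
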